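# DETECTABILITY THRESHOLDS FOR EXACT VARIABLE SELECTION CONFIDENCE SETS IN NORMAL REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A variable selection confidence set detects the true terms if, with probability tending to one, none of its models omits a true predictor. We study this property in normal linear regression with an arbitrary fixed design of full rank, where $p\to\infty$, $p\le(1-\varepsilon)n$, and at most half of the predictors are true. Let $d$ and $\delta$ be the number of omitted predictors and the non-centrality of an underfitted model, and let $\omega$ be the expected largest relative error of least squares over the true coefficients. We show that no set with exact coverage detects the true terms if $\limsup\omega>1$. We construct a randomized exact set that, suitably tuned, detects them if $\limsup\omega<1$ and $\delta/(1+\log d)\to\infty$ uniformly. It suffices that $\delta$ exceed a constant multiple of $\xi_n+\min(d,\log p)$, where the tuning sequence $\xi_n$ may diverge arbitrarily slowly. When the number of true terms grows like a power of $p$, the order $\min(d,\log p)$ is the best that exact sets can achieve over all designs. For the F-test set, we show that $\delta\gtrsim d/(1+\log V)$ is necessary and $\delta\gtrsim d(1+\log V)$ is sufficient for detection at every level, where $V$ is the largest variance inflation factor.

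*Key words and phrases:* Collinearity, confidence set, detectability, Gaussian width, similar test, variable selection.

## 1. Introduction

A confidence set of regression models lists the explanations that the data cannot rule out. Its coverage says that the correct explanation is probably on the list. Coverage says nothing about the other entries, and an analyst also wants to know when every one of them contains all the predictors that matter. How strong must the signal be for this to happen?

Ferrari and Yang (2015) called this property asymptotic detectability and studied it for the exact confidence set (ECS) obtained by inverting F-tests. Suppose that an underfitted model $\gamma$ omits $d_\gamma$ of the $p$ predictors and has non-centrality $\delta_\gamma$. Their Theorem 2 gives the necessary condition

$$\min_\gamma \delta_\gamma/\sqrt{d_\gamma}\to\infty, \tag{1.1}$$

and asserts the sufficiency of

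$$\delta_\gamma\ge C\Big\{\xi_n+\sqrt{d_\gamma\log(ep/d_\gamma)}\Big\}\quad\text{for all underfitted }\gamma, \tag{1.2}$$

with $\xi_n\to\infty$. Zheng, Ferrari and Yang (2019) reported that (1.2) is not sufficient for the ECS, and replaced it by

$$\delta_\gamma\ge C d_\gamma\log(p/d_\gamma)\quad\text{for all underfitted }\gamma. \tag{1.3}$$

The gap between (1.1) and (1.3) can be of order $\sqrt p$. These results also leave open how much of the requirement is due to the F-test and how much is unavoidable.

We address both questions for normal regression with any full-rank design, under the growth and sparsity conditions (2.2) below.

1. For the ECS, we give a necessary condition and a sufficient condition that are both linear in $d_\gamma$. They agree up to constants when the variance inflation factors are bounded, and up to their squared logarithm in general.
2. For the class of all sets with exact coverage, we locate the threshold with its constant. Under a side condition much weaker than (1.1), detection is possible if the expected largest relative error of least squares on the true terms stays bounded below one. It is impossible if that error stays bounded above one.
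3. We construct an exact set for which $\delta_\gamma\ge C\{\xi_n+\min(d_\gamma,\log p)\}$ suffices. Up to the constant, this is weaker than both (1.2) and (1.3). When the number of true terms grows like a power of $p$, no exact set improves on the order $\min(d_\gamma,\log p)$ over all designs.

Sets of models have been studied from several other directions. Hansen, Lunde and Nason (2011) target the models with the smallest expected loss, and Li et al. (2019) bracket the true model between two nested ones. Lewis and Battey (2025) describe geometrically the models that survive likelihood ratio tests. Battey, Rasines and Tang (2025) use conditioning and randomization after a preliminary reduction. Tse (2026) obtains finite-sample coverage by universal inference, with exclusion results for fixed lists of candidates.

Our construction combines three existing ideas. These are the randomized response of Tian and Taylor (2018) and Rasines and Young (2023), conditional calibration as in Fithian, Sun and Taylor (2014), and testing in a data-driven order as in Kropf and Läuter (2002). Our lower bound starts from the classical Neyman structure of similar tests (Lehmann and Romano (2005, Chap. 4)).

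Section 2 treats the ECS and the limits of exact sets in general. Section 3 presents the new set and its detectability. Two examples are in Section 4, a comparison with the closest work is in Section 5, and Section 6 concludes. The theorems are proved in the Appendix.

## 2. Exact Confidence Sets

### 2.1. Setup

Consider the model

$$Y=\beta_0\mathbf 1+X\beta+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n), \tag{2.1}$$

with $\sigma$ unknown. The columns $x_1,\dots,x_p$ of $X$ are fixed, centered and linearly independent, and $\mathcal X$ denotes their span. A model is a subset of $\gamma_f=\{1,\dots,p\}$ and always includes the intercept. The true model is $\gamma^*=\{j:\beta_j\ne0\}$, of size $p_0$. The design and the parameters may change with $n$. Asymptotic statements assume that, for a fixed $\varepsilon>0$,

$$p\to\infty,\qquad p\le(1-\varepsilon)n,\qquad 1\le p_0\le p/2. \tag{2.2}$$

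This includes the setting of Ferrari and Yang (2015), where $p_0/p\to0$ and $\log p_0$ is of order $\log n$.

Let $\Gamma_u=\{\gamma:\gamma\not\supseteq\gamma^*\}$ be the set of underfitted models. Put $d_\gamma=p-|\gamma|$, and let $\delta_\gamma$ be the squared distance from $X\beta/\sigma$ to the span of $\{x_j:j\in\gamma\}$. Write $\delta_{\min}=\min_{\gamma\in\Gamma_u}\delta_\gamma$ and $\nu=n-p-1$.

**Definition 1.** Fix $0<\alpha<1$. A possibly randomized set of models $\widehat\Gamma$ is *exact* if it always contains $\gamma_f$, and $P(\gamma^*\in\widehat\Gamma)=1-\alpha$ at every parameter value, sparse or not, with $\gamma^*\ne\gamma_f$. It *detects the true terms* along a sequence of parameter values if $P(\widehat\Gamma\cap\Gamma_u=\emptyset)\to1$.

### 2.2. The set based on F-testing

Let $\hat\sigma^2=RSS_{\gamma_f}/\nu$. The ECS consists of $\gamma_f$ and the models with

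$$RSS_\gamma-RSS_{\gamma_f}\le d_\gamma\hat\sigma^2F_{d_\gamma,\nu}(\alpha),$$

where $F_{d,\nu}(\alpha)$ is the upper $\alpha$ quantile of the F-distribution. It is exact. Let $V=\max_j\|x_j\|^2\{(X^TX)^{-1}\}_{jj}$ be the largest variance inflation factor, and put $L=1+\log V$.

**Theorem 1.** *Assume (2.2).*

(a) *If the ECS detects the true terms at each $0<\alpha<1$, then*
$$\liminf_{n\to\infty}\ L\min_{\gamma\in\Gamma_u}\frac{\delta_\gamma}{d_\gamma}\ge\frac1{500}.$$

(b) *If $\min_{\gamma\in\Gamma_u}\delta_\gamma/d_\gamma\ge32L$ for all large $n$, then the ECS detects the true terms at each $0<\alpha<1$.*

Part (a) strengthens (1.1) for every model with $L=o(\sqrt{d_\gamma})$, which allows severe collinearity. The mechanism is that an underfitted model can omit many predictors that happen to fit the noise poorly. Each of them raises the critical value by more than it raises the residual sum of squares.

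### 2.3. A necessary condition for every exact set

Let $\hat\beta$ be the least squares estimator in the full model, and define

$$\omega=E\max_{j\in\gamma^*}\frac{|\hat\beta_j-\beta_j|}{|\beta_j|}. \tag{2.3}$$

This is a Gaussian width, determined by $X$ and $\beta/\sigma$.

**Theorem 2.** *If an exact confidence set detects the true terms at some fixed level $0<\alpha<1$, then $\delta_{\min}\to\infty$ and $\limsup_{n\to\infty}\omega\le1$.*

The theorem applies to each individual sequence of designs and coefficients. It holds even for a set that has been tailored to that sequence.

## 3. The Ordered Confidence Set

### 3.1. Construction and coverage

Let $u_j$ be the $j$th column of $X(X^TX)^{-1}$, scaled to unit length, and let $y$ be the projection of $Y$ on $\mathcal X$. Suppose $\nu\ge4$. Split the residual space of the full model into two fixed orthogonal subspaces of dimensions $\nu_1=\lfloor\nu/2\rfloor$ and $\nu_2=\nu-\nu_1$. Denote the squared lengths of the projections of $Y$ on them by $\nu_1S^2$ and $W$. The user chooses a constant $\lambda>0$ and a sequence $1\le\xi_n\to\infty$.

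1. Draw an independent standard normal vector $G$ in $\mathcal X$, and form $U=y+\lambda SG$.

2. Starting from the full model, visit each predictor once, in an independent uniformly random order. Delete the $k$th predictor visited from the current model if this raises the residual sum of squares of $U$ by at most $4(1+\lambda^2)S^2(\xi_n+\log k)$. Then list the surviving predictors first and the deleted ones last, each group in the order visited.

3. For each $j$, put $t_j=\langle u_j,Y\rangle$ and $R_j^2=t_j^2+W$. Let $H_j$ be the distribution function with density
$$f_j(t)\propto(R_j^2-t^2)^{\nu_2/2-1}\exp\Big\{-\frac{(\langle u_j,U\rangle-t)^2}{2\lambda^2S^2}\Big\},\qquad |t|<R_j, \tag{3.1}$$
and set $\pi_j=2\min\{H_j(t_j),1-H_j(t_j)\}$.

4. For $\gamma\ne\gamma_f$, let $j(\gamma)$ be the first predictor on the list that $\gamma$ omits. The *ordered confidence set* (OCS) is
$$\widetilde\Gamma=\{\gamma_f\}\cup\{\gamma\neq\gamma_f:\pi_{j(\gamma)}>\alpha\}.$$

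**Theorem 3.** *For every design with $\nu\ge4$, and every choice of $\lambda$ and $\xi_n$, the OCS is exact.*

The whole set is described by one list and $p$ p-values, so no search over subsets is needed. Its minimal elements under inclusion are the lower boundary models (LBMs) of Ferrari and Yang (2015). The OCS has exactly one, the longest initial segment of the list on which $\pi_j\le\alpha$.

### 3.2. Detectability conditions

**Theorem 4.** *Assume (2.2). Suppose that, for all large $n$,*
$$\delta_\gamma\ge36(1+\lambda^2)(\xi_n+\log d_\gamma)\quad\text{for all }\gamma\in\Gamma_u, \tag{3.2}$$
*and that $\limsup\omega<\lambda/\sqrt{1+\lambda^2}$. Then the OCS detects the true terms at each $0<\alpha<1$, and $P(LBM(\widetilde\Gamma)=\{\gamma^*\})\to1-\alpha$.*

Since $\lambda/\sqrt{1+\lambda^2}\to1$ as $\lambda\to\infty$, Theorems 2 and 4 identify the threshold.

**Corollary 1.** *Assume (2.2), and suppose that $\rho_n=\min_{\gamma\in\Gamma_u}\delta_\gamma/(1+\log d_\gamma)\to\infty$, as is the case under (1.1).*

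(a) *If $\limsup\omega<1$, the OCS with any sufficiently large fixed $\lambda$ and $\xi_n=o(\rho_n)$ detects the true terms.*

(b) *If $\limsup\omega>1$, no exact confidence set detects the true terms.*

### 3.3. Conditions on the non-centralities alone

We now translate the condition on $\omega$ into the form of (1.1)–(1.3). Put $\ell=\lfloor\log_2(2p_0)\rfloor$.

**Theorem 5.** *Let $1\le p_0\le p/2$ and $n>p+1$.*

(a) *There is a universal constant $C_0$ such that, for every design and every $\beta$ with $p_0$ true terms,*
$$\omega^2\le C_0\max_{\gamma\in\Gamma_u}\frac{\min(d_\gamma,\ell)}{\delta_\gamma}.$$

(b) *Let $\psi:\{1,\dots,p\}\to(0,\infty)$ be nondecreasing, with $\psi(d)\le\min(d,\ell)/5$ for at least one $d$. Then there are a design and a $\beta$ with $p_0$ true terms such that $\delta_\gamma\ge\psi(d_\gamma)$ for all $\gamma\in\Gamma_u$, and yet $\omega\ge3/2$.*

**Corollary 2.** *Assume (2.2). There is a universal constant $C$ such that the OCS with $\lambda=1$ detects the true terms whenever*
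$$\delta_\gamma\ge C\{\xi_n+\min(d_\gamma,\log p)\}\quad\text{for all }\gamma\in\Gamma_u. \tag{3.3}$$
*Conversely, if the functions $\psi_n$ are as in Theorem 5(b), there are designs and coefficients with $\delta_\gamma\ge\psi_n(d_\gamma)$ on $\Gamma_u$ for which no exact set detects the true terms.*

For the first claim, note that $\log d\le\min(d,\log p)$ and $\ell\le1.5\log p$. Theorems 4 and 5(a) therefore apply with $C=\max(72,4C_0)$. The second claim follows from Theorems 2 and 5(b).

In the setting of Ferrari and Yang (2015), $\ell$ is of order $\log p$. A nondecreasing signal requirement that works for all designs must then be at least of order $\min(d,\log p)$ at every $d$. By Theorem 2, it must also diverge at $d=1$ to the extent of forcing $\delta_{\min}\to\infty$.

## 4. Examples

In both examples $\sigma=1$, and $q_1,\dots,q_p$ are centered orthonormal vectors.

**Example 1 (A total and its components).** Take $x_1=q_1+\dots+q_p$, $x_j=q_j$ for $j\ge2$, and $\beta=(a,0,\dots,0)$ with $a>0$. Then $\delta_\gamma=a^2d_\gamma$ on $\Gamma_u$, $\omega=\sqrt{2/\pi}/a$, and $V=p$. Suppose that $72\xi_n\le a^2\le\log p$.

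By Theorem 4, the OCS with $\lambda=1$ detects $x_1$. Bonferroni t-tests miss it, because its t-statistic is $a+O_P(1)$ and their cutoff is $(1+o(1))\sqrt{2\log p}$.

The ECS also fails. Let $\gamma$ omit $x_1$ and every $x_j$, $j\geq2$, with $|\langle q_j,Y\rangle|\le1/2$. These events are independent and have probability at least $p^{-1/2-o(1)}$, so $d_\gamma\ge p^{1/3}$ with probability tending to one. Now $RSS_\gamma-RSS_{\gamma_f}\le d_\gamma/4+O_P(\log p)$, whereas the critical value is $d_\gamma+O_P(\sqrt{d_\gamma})$ by (A.3). Hence $\gamma$ is retained. The case $a^2=\log p$ shows that the factor $L$ in Theorem 1(b) cannot be replaced by $o(L)$.

**Example 2 (One predictor in an unknown position).** Take $x_j=q_j$, and let a single coefficient equal $a$, with $a^2=(\log p)/2$. Then $\omega\to0$ and $\delta_\gamma=(\log p)/2$ on $\Gamma_u$. The uniform mixture over the $p$ positions has chi-squared divergence $(e^{a^2}-1)/p\to0$ from the law with $\beta=0$. Thus, for some position, any given set with coverage at least $1-\alpha$ retains the empty model with probability at least $1-\alpha-o(1)$. This standard argument (Ingster and Suslina (2003)) shows that the term $\log d_\gamma$ in (3.2) cannot be dropped.

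## 5. Comparison with the Work of Zheng, Ferrari and Yang (2019)

Zheng, Ferrari and Yang (2019) cover likelihood models beyond normal regression, which we do not. Their lower bound concerns the likelihood ratio set under a sparse Riesz condition. It shows that detection fails in the worst case over coefficient vectors whose total signal is at most a small multiple of $p_0\log(p/p_0)$.

Theorem 1(a) holds for each coefficient vector, constrains each underfitted model, and needs no eigenvalue condition. Theorem 1(b) is essentially a consequence of their condition (1.3), and we include it to show how close part (a) is to being sufficient. The two parts differ by a constant factor when $V$ is bounded, and by $O(\log^2p)$ when $V$ is polynomial in $p$.

Theorems 2–5 show that a requirement linear in $d_\gamma$ for large $d_\gamma$ is a cost of the F-test, and is not forced by exact coverage. For $d\le\sqrt p$, condition (1.3) involves the product of $d$ and $\log p$, condition (1.2) their geometric mean, and condition (3.3) their minimum. For all $d\le p$ we have $\min(d,\log p)\le2\sqrt{d\log(ep/d)}$. So the withdrawn condition (1.2), with a large constant, is sufficient for the OCS.

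Part of this gain has an elementary counterpart. Inverting Bonferroni t-tests gives a conservative set that detects the true terms when $\delta_{\min}$ exceeds a large multiple of $\log p$. The OCS keeps exact coverage and allows $\delta_{\min}$ to diverge arbitrarily slowly. With suitable tuning, it also comes arbitrarily close to the limit in Theorem 2 on each design covered by Corollary 1.

## 6. Concluding Remarks

Once the non-centralities dominate $1+\log d_\gamma$, detection by exact sets is governed by the single number $\omega$, with threshold one. The boundary case $\limsup\omega=1$ is not settled here, nor is the best power of $L$ in Theorem 1(a). The tuning in Corollary 1 depends on the margins by which its conditions hold, although coverage never depends on the tuning. Theorem 2 uses exactness at the models that omit one predictor, and it makes no claim about conservative sets.

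The OCS is randomized and is designed to certify predictors. Having a single LBM, it does not display competing parsimonious explanations as the ECS does, so the two sets serve complementary purposes.

## Appendix: Proofs

### A.1. Notation and basic facts

Except in Section A.4, we rescale so that $\sigma=1$. Write $y=\mu+Z$, where $\mu=X\beta$ and $Z$ is standard normal in $\mathcal X$. Put $\tau_j=\langle u_j,\mu\rangle$, which vanishes exactly when $j\notin\gamma^*$. Replacing $u_j$ by $-u_j$ does not change $\pi_j$, so we take $\tau_j>0$ on $\gamma^*$. With $w_j=u_j/\tau_j$,

$$\langle w_j,\mu\rangle=1\quad(j\in\gamma^*),\qquad \omega=E\max_{j\in\gamma^*}|\langle w_j,Z\rangle|.$$

Let $P_D$ be the projection on the span of $\{u_j:j\in D\}$. This span is the orthogonal complement in $\mathcal X$ of $\{x_j:j\notin D\}$. Hence the model $\gamma$ that omits $D$ has

$$RSS_\gamma-RSS_{\gamma_f}=\|P_Dy\|^2,\qquad \delta_\gamma=\delta(D):=\|P_D\mu\|^2. \tag{A.1}$$

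In particular, $\delta(D)$ increases with $D$, and $\delta_{\min}=\min_{j\in\gamma^*}\tau_j^2$. If $A\cap\gamma^*=\emptyset$ and $j\in\gamma^*$, then $P_A\mu=0$, and so

$$\delta(A\cup\{j\})=\|(I-P_A)w_j\|^{-2}. \tag{A.2}$$

We use the following standard facts (Boucheron, Lugosi and Massart (2013)). A $K$-Lipschitz function of $Z$ has variance at most $K^2$. It lies within $K$ of its median with probability at least $2\Phi(1)-1>1/2$. For a finite symmetric set $T$ with covering numbers $N(T,\rho)$, Dudley's inequality bounds $E\max_{w\in T}\langle w,Z\rangle$ by a universal multiple of $\int_0^\infty\sqrt{\log N(T,\rho)}\,d\rho$.

### A.2. Proof of Theorem 1

Since $p/\nu$ is bounded and $\nu\to\infty$, Chebyshev's inequality gives $|F_{d,\nu}(\alpha)-1|=O(d^{-1/2})$ uniformly in $d\le p$. Also $\hat\sigma^2=1+O_P(n^{-1/2})$. Thus

$$\max_{d\le p}\ d^{-1/2}\,|d\hat\sigma^2F_{d,\nu}(\alpha)-d|=O_P(1). \tag{A.3}$$

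**Part (a).** Suppose the conclusion fails. Along a subsequence, there is then $\gamma\in\Gamma_u$ with $\delta_\gamma<d/(500L)$, where $d=d_\gamma$.

*Step 1: the condition (1.1).* We first check that $\delta_\gamma/\sqrt d\to\infty$ under our assumptions. Suppose $\delta_\gamma\le K\sqrt d$ along a further subsequence. The power of the F-test depends on the mean of the $d$ tested coordinates only through its length. We may therefore take that mean to be uniform on $\{\pm\sqrt{\delta_\gamma/d}\}^d$. The resulting likelihood ratio has null second moment $\cosh^d(\delta_\gamma/d)\le e^{K^2/2}$. By the Cauchy–Schwarz inequality, the power is at most $(\alpha e^{K^2/2})^{1/2}$, which contradicts detection for small $\alpha$.

It follows that $L=o(\sqrt d)$. Put $k=\lfloor(d-1)/\lceil100L\rceil\rfloor$. Eventually $k\ge d/(102L)$, so

$$\sqrt d=o(k),\qquad \delta_\gamma\le0.204k. \tag{A.4}$$

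*Step 2: finding $k$ nearly orthogonal directions.* Fix a true index $j_0\notin\gamma$. Order the other omitted indices uniformly at random as $i_1,\dots,i_{d-1}$, and put

$$B_t=\{j_0,i_1,\dots,i_t\},\qquad h(t)=E\log\|(I-P_{B_t})u_{i_{t+1}}\|^2,\qquad 0\le t\le d-2.$$

By exchangeability, $h$ is nonincreasing. The squared distance from $u_j$ to the span of all the other $u_i$ is $\langle u_j,x_j\rangle^2/\|x_j\|^2\ge1/V$, so $-\log V\le h\le0$. The domain of $h$ contains $\lceil100L\rceil$ disjoint runs of $k$ consecutive integers. Hence $h(t)-h(t+k-1)\le1/100$ for some $t$.

For this $t$, write $B=B_t$. Let $a_l$ be the unit vector along $(I-P_B)u_{i_{t+l}}$, and let $q_1,\dots,q_k$ be the Gram–Schmidt orthonormalization of $a_1,\dots,a_k$. Then

$$\langle a_l,q_l\rangle^2=\frac{\|(I-P_{B_{t+l-1}})u_{i_{t+l}}\|^2}{\|(I-P_B)u_{i_{t+l}}\|^2}.$$

By exchangeability again, $E\log\langle a_l,q_l\rangle^2=h(t+l-1)-h(t)\ge-1/100$. Since $1-x\le-\log x$, we can fix an ordering for which

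$$\sum_{l\le k}(1-\langle a_l,q_l\rangle^2)\le k/100. \tag{A.5}$$

*Step 3: an underfitted model that is retained.* Put $\zeta_l=\langle q_l,Z\rangle$, $J=\{l:\zeta_l^2\le1\}$, and $D=B\cup\{i_{t+l}:l\in J\}$. Then $P_D=P_B+\Pi$, where $\Pi$ projects on the span of $\{a_l:l\in J\}$. Writing $\Pi$ as a matrix in the basis $q_1,\dots,q_k$, we have

$$\begin{aligned}\|P_Dy\|^2-|D|={}&\delta(D)+\sum_l\Pi_{ll}(\zeta_l^2-1)+\big(2\langle P_B\mu,Z\rangle+\|P_BZ\|^2-|B|\big)\\&+2\langle\Pi\mu,Z\rangle+\sum_{l\ne m}\Pi_{lm}\zeta_l\zeta_m.\end{aligned}$$

The first term is at most $\delta_\gamma$. The bracketed term is $O_P(\sqrt d)=o_P(k)$.

Given $|\zeta_1|,\dots,|\zeta_k|$, the matrix $\Pi$ is fixed and the signs of the $\zeta_l$ are independent and symmetric. The last two terms therefore have conditional mean zero. Their conditional variances are at most $4\delta_\gamma\max_l\zeta_l^2$ and $2\sum_{l\ne m}\Pi_{lm}^2\zeta_l^2\zeta_m^2\le2\sum_l\zeta_l^4$, respectively. Both terms are $o_P(k)$.

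It remains to treat the diagonal sum. We have $0\le\Pi_{ll}\le1$, $\sum_l\Pi_{ll}=|J|$, and $\Pi_{ll}\ge\langle a_l,q_l\rangle^2$ for $l\in J$. By (A.5),

$$\sum_l(\Pi_{ll}-1_{\{l\in J\}})^2\le2\sum_{l\in J}(1-\Pi_{ll})\le k/50.$$

Also $E(1-\zeta_1^2)_+>0.48$ and $E(\zeta_1^2-1)^2=2$. The Cauchy–Schwarz inequality and the law of large numbers give

$$\sum_l\Pi_{ll}(\zeta_l^2-1)\le-\sum_l(1-\zeta_l^2)_++\Big\{\frac k{50}\sum_l(\zeta_l^2-1)^2\Big\}^{1/2}\le-0.28k+o_P(k).$$

Thus $\|P_Dy\|^2\le|D|-0.07k$ with probability tending to one. By (A.3) and (A.4), the model omitting $D$ belongs to the ECS with probability tending to one. It omits $j_0$, which is a contradiction.

**Part (b).** For $j\in\gamma^*$, the model $\gamma^*\setminus\{j\}$ omits at least $p/2$ predictors. Its non-centrality is at most $\beta_j^2\|x_j\|^2\le V\tau_j^2$. Hence $\delta_{\min}\ge16p/V$. Using $\log x\le x/e$, every $\gamma\in\Gamma_u$ with $d_\gamma=d$ satisfies

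$$d\log(ep/d)=dL+d\log\frac p{dV}\le dL+\frac p{eV}\le\frac{\delta_\gamma}{16}.$$

Projecting $P_Dy$ on the direction of $P_D\mu$ shows that $P(\|P_Dy\|^2<\delta(D)/4)\le e^{-\delta(D)/8}$. The sum of these bounds over $\Gamma_u$ is at most

$$\sum_{d\le p}\binom pd(ep/d)^{-2d}\le\sum_{d\le p}(ep/d)^{-d},$$

which tends to zero by dominated convergence. So, with probability tending to one, $\|P_Dy\|^2\ge4|D|\log(ep/|D|)$ for every $D$ that meets $\gamma^*$. Since $\min_{d\le p}\sqrt d\log(ep/d)\to\infty$, (A.3) shows that all these models are rejected with probability tending to one. ∎

### A.3. Proof of Theorem 2

Hold $\beta_0$ and $\sigma=1$ fixed, and let $\phi_j(y)=P(\gamma_f\setminus\{j\}\in\widehat\Gamma\mid y)$. This function does not depend on $\beta$, because $Y-y$ is independent of $y$ and its law is free of $\beta$. Clearly

$$P(\widehat\Gamma\cap\Gamma_u\ne\emptyset)\ge E\max_{j\in\gamma^*}\phi_j(\mu+Z). \tag{A.6}$$

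*Step 1: a consequence of exactness.* Exactness gives $E\phi_j(m+Z)=1-\alpha$ for all $m$ in a nonempty relatively open subset of $\mathcal X\cap u_j^\perp$. By completeness of the normal location family,

$$\int\phi_j(z+tu_j)\varphi(t)\,dt=1-\alpha\quad\text{for almost every }z\in\mathcal X\cap u_j^\perp,$$

where $\varphi$ is the standard normal density.

Choose $T$ with $\int_{|t|>T}\varphi=(1-\alpha)/2$. The part of the displayed integral over $[-T,T]$ is then at least $(1-\alpha)/2$. Fix $K<\infty$ and $s_0\in(0,1]$. On $[-T,T]$, the ratio of the $N(b,s^2)$ density to $\varphi$ is bounded below uniformly in $|b|\le K$ and $s_0\le s\le1$. For any $m\in\mathcal X$, the component of $m+sZ$ orthogonal to $u_j$ has a density and is independent of the component along $u_j$. Hence there is $c=c(\alpha,K,s_0)>0$ such that

$$E\phi_j(m+sZ)\ge c\quad\text{whenever }|\langle u_j,m\rangle|\le K\text{ and }s_0\le s\le1. \tag{A.7}$$

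The constant does not depend on the dimension. Taking $m=\mu$ and $s=1$, we see from (A.6) that detection forces $\delta_{\min}\to\infty$.

*Step 2: using part of the noise to reach a null hyperplane.* Suppose that $\omega\ge1+2\eta$ along a subsequence, with $\eta>0$. Let $Z'$ and $Z''$ be independent copies of $Z$, and put

$$M_\pm=\max_{j\in\gamma^*}\langle w_j,\pm Z'\rangle.$$

These variables have the same law, with variance at most $1/\delta_{\min}$, and $\omega=EM_-+E|M_+-M_-|/2$. Thus a median of $M_-$ is within $2\delta_{\min}^{-1/2}$ of $\omega$. Its reciprocal $r$ eventually satisfies $0<r\le1/(1+\eta)$.

Now consider

$$F(Z')=\min_{j\in\gamma^*}\langle u_j,\mu+rZ'\rangle=\min_{j\in\gamma^*}\tau_j\{1-r\langle w_j,-Z'\rangle\}.$$

It has the same sign as $1-rM_-$, so zero is a median of $F(Z')$. As $F$ is 1-Lipschitz, $P(|F(Z')|\le1)\ge1/2$.

Represent $Z$ as $rZ'+sZ''$, where $s=\sqrt{1-r^2}$ is bounded away from zero. Condition on $Z'$. When $|F(Z')|\le1$, apply (A.7) with $m=\mu+rZ'$, $K=1$, and an index $j$ attaining the minimum. This bounds the right side of (A.6) below by $c/2$, contradicting detection. ∎

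### A.4. Proof of Theorem 3

Let $\beta_j=0$. The variables $t_j\sim N(0,\sigma^2)$, $W\sim\sigma^2\chi^2_{\nu_2}$ and $\langle u_j,G\rangle$ are independent. They are also independent of $S$, of the visiting order, and of the components of $y$ and $G$ orthogonal to $u_j$.

Given $R_j$, the density of $t_j$ is proportional to $(R_j^2-t^2)^{\nu_2/2-1}$. Given $(t_j,R_j,S)$, the variable $\langle u_j,U\rangle$ is $N(t_j,\lambda^2S^2)$. By Bayes' formula, (3.1) is the conditional density of $t_j$ given $U$, $S$, $R_j$ and the order. Hence $\pi_j$ is uniform on $(0,1)$ given $U$, $S$ and the order.

If $\gamma^*\ne\gamma_f$, the index $j(\gamma^*)$ is a function of $U$, $S$ and the order, and its coefficient is zero. Therefore $P(\pi_{j(\gamma^*)}>\alpha)=1-\alpha$. ∎

### A.5. Proof of Theorem 4

*Step 1: the list begins with the true terms.* Let $A_k$ be the set of predictors with zero coefficients among the first $k-1$ visited. Since $p_0\le p/2$, the inequality of Hoeffding (1963) for sampling without replacement gives $P(|A_k|<(k-1)/4)\le e^{-(k-1)/8}$. Summing over $k>e^{\xi_n}$, and using $S\to1$ in probability, we find that the event

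$$3/4\le S^2\le9/8,\qquad k\le e^{\xi_n}(|A_k|+1)\ \text{ for all }k\le p \tag{A.8}$$

has probability tending to one.

Condition on $S$ and on the order, and suppose that (A.8) holds. Then $U\sim N(\mu,v^2I)$ in $\mathcal X$, with $v^2=1+\lambda^2S^2$. Write $b_k^2=4(1+\lambda^2)S^2(\xi_n+\log k)$ for the $k$th threshold. By (A.8), $b_k^2/v^2\ge3(\xi_n+\log k)$.

Let $j$ be the $k$th predictor visited, and let $q_k$ be the unit vector along $(I-P_{A_k})u_j$. This vector does not depend on $U$. If the first $k-1$ decisions are correct, then $j$ is deleted exactly when $|\langle q_k,U\rangle|\le b_k$. If $\beta_j=0$, then $\langle q_k,\mu\rangle=0$. Otherwise (3.2) and (A.8) give

$$\langle q_k,\mu\rangle^2=\delta(A_k\cup\{j\})\ge18(1+\lambda^2)(\xi_n+\log k)\ge4b_k^2.$$

In either case, a first error at step $k$ requires $|\langle q_k,U-\mu\rangle|\ge b_k$. The conditional probability of any error is therefore at most

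$$\sum_k e^{-b_k^2/(2v^2)}\le e^{-3\xi_n/2}\sum_kk^{-3/2}\to0.$$

When no error occurs, $j(\gamma)\in\gamma^*$ for every $\gamma\in\Gamma_u$.

*Step 2: all true terms have small p-values.* Put $Z_j=\langle u_j,Z\rangle$ and $G_j=\langle u_j,G\rangle$, so that $t_j=\tau_j+Z_j$. Choose $a<1$ with $\sqrt{1+\lambda^{-2}}\limsup\omega<a$. By (3.2), $\delta_{\min}\to\infty$, and hence $\max_{j\in\gamma^*}|\langle w_j,Z\rangle|=\omega+o_P(1)$. The same holds with $Z$ replaced by $G$ or by $(Z-G/\lambda)/\sqrt{1+\lambda^{-2}}$. With probability tending to one, every $j\in\gamma^*$ therefore satisfies

$$\max(|Z_j|,|G_j|,|Z_j-G_j/\lambda|)\le a\tau_j,\qquad |G_j|\le2\sqrt{\log n},\qquad t_j\ge1.$$

Differentiating (3.1) gives

$$g_j:=-(\log f_j)'(t_j-1)=\frac{(\nu_2-2)(t_j-1)}{W+2t_j-1}-\frac{G_j}{\lambda S}-\frac1{\lambda^2S^2}.$$

Here $\nu_2$ is of order $n$, and $W/\nu_2$ and $S$ tend to one in probability. Uniformly over true $j$ with $t_j\le\sqrt n$,

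$$g_j=\tau_j+Z_j-G_j/\lambda+o_P(1)\tau_j\ge(1-a-o_P(1))\tau_j.$$

The first fraction in $g_j$ increases with $t_j$. So $g_j\ge(1-o_P(1))\sqrt n$ uniformly over true $j$ with $t_j>\sqrt n$. Thus $\min_{j\in\gamma^*}g_j\to\infty$ in probability.

The density $f_j$ is log-concave, so $f_j(t)\le e^{-g_j}f_j(t-1)$ for $t_j\le t<R_j$. Integrating gives $\pi_j\le2e^{-g_j}$. Hence $\max_{j\in\gamma^*}\pi_j\to0$ in probability, which together with Step 1 proves detection.

Finally, when $\widetilde\Gamma\cap\Gamma_u=\emptyset$, we have $LBM(\widetilde\Gamma)=\{\gamma^*\}$ exactly when $\gamma^*\in\widetilde\Gamma$. Theorem 3 completes the proof. ∎

### A.6. Proof of Theorem 5

**Part (a).** By rescaling $\beta$, it suffices to bound $\omega$ by a universal constant when

$$\delta(D)\ge\min(|D|,\ell)\quad\text{for every }D\text{ that meets }\gamma^*. \tag{A.9}$$

Then $\|w_j\|\le1$ for all $j\in\gamma^*$. For $r=1/2,1/4,\dots$, put

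$$T_r=\{w_j:r<\|w_j\|\le2r\},\qquad s=64/r^2.$$

The vectors in the groups with $s>\ell$ have squared length at most $256/\ell$. Together they contribute at most $\{512\log(2p_0)/\ell\}^{1/2}$ to $\omega$, and this is bounded. Now fix a group with $s\le\ell$, and let $0<\rho\le r$. We bound $N(T_r,2\rho)$.

*Step 1: division into thin cells.* Since $\ell\le p_0\le p-p_0$, there is a set $A$ of $s-1$ predictors with zero coefficients. By (A.2) and (A.9), every $w\in T_r$ has $\|(I-P_A)w\|\le r/8$, and so $\|P_Aw\|\ge7r/8$. Take a $1/2$-net of the unit sphere in the range of $P_A$, with at most $5^s$ points. Each $w\in T_r$ has $r/3\le\langle w,z\rangle\le2r$ for some $z$ in the net.

Put $\eta=2r\{\rho/(3r)\}^s$. Then $T_r$ is covered by at most $2\cdot5^s(3r/\rho)^s$ cells of the form

$$\{w\in T_r:b\le\langle w,z\rangle\le b+\eta\},\qquad b\ge r/3,\quad\|z\|=1.$$

*Step 2: each cell is close to a subspace of dimension less than $s$.* Suppose a cell contains $w_{j_1},\dots,w_{j_s}$, each at distance more than $\rho$ from the span of its predecessors. Let $q_1,\dots,q_s$ be their Gram–Schmidt orthonormalization. Starting from $h_0=0$, define $h_i=h_{i-1}+c_iq_i$, with $c_i$ chosen so that $\langle w_{j_i},z+h_i\rangle=b$. This step preserves the earlier equations, and $|c_i|\le(\eta+2r\|h_{i-1}\|)/\rho$. Therefore

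$$\|h_i\|+\frac\eta{2r}\le\frac{3r}\rho\Big(\|h_{i-1}\|+\frac\eta{2r}\Big),$$

which gives $\|h_s\|\le1$.

The vector $(z+h_s)/b$ has length at most $6/r$. Like $\mu$, it has inner product one with each $w_{j_i}$. For $D=\{j_1,\dots,j_s\}$, the two vectors thus have the same image under $P_D$. Hence $\delta(D)\le36/r^2<s$, contrary to (A.9). A greedy choice of such vectors must therefore stop before $s$ steps, and the cell lies within $\rho$ of a subspace of dimension less than $s$.

*Step 3: chaining.* By Step 2 and the volume bound, each cell is covered by $(5r/\rho)^s$ balls of radius $2\rho$. So

$$N(T_r,2\rho)\le2(75r^2/\rho^2)^s.$$

Let $M_r=\max_{w\in T_r}|\langle w,Z\rangle|$, with $M_r=0$ if $T_r$ is empty. The set $T_r\cup(-T_r)$ lies in a ball of radius $2r$, and Dudley's inequality gives $EM_r\le C_1r\sqrt s=8C_1$ for a universal $C_1$. Since $M_r$ has variance at most $4r^2$, the groups with $s\le\ell$ satisfy

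$$E\max_rM_r\le8C_1+\sum_rE|M_r-EM_r|\le8C_1+2.$$

This proves (a).

**Part (b).** Let $d$ be as in the statement, and put $k=\min(d,\ell)$. Then $\psi(k)\le k/5$ and $2^{k-1}\le p_0$. Take $\sigma=1$, $\beta_j=1$ for $j\le p_0$, and $\beta_j=0$ otherwise.

Choose $a_1,\dots,a_p\in\{\pm2/k\}^k$ so that the first $p_0$ include every such vector up to sign. For a standard normal vector $\zeta$ in $\mathbb R^k$, we have $\|a_j\|^2=4/k$ and $E\max_{j\le p_0}|\langle a_j,\zeta\rangle|=2\sqrt{2/\pi}$. Thus

$$\max_j\|a_j\|^2<5/k,\qquad E\max_{j\le p_0}|\langle a_j,\zeta\rangle|>3/2. \tag{A.10}$$

For each set $D$ of size $k+1$ that meets $\gamma^*$, the determinant with rows $(a_j^T,\beta_j)$, $j\in D$, is a nonzero polynomial in the $a_j$. A small perturbation therefore makes all these determinants nonzero while preserving (A.10).

Let $A$ be the matrix with the perturbed rows $a_j^T$, and put $\Sigma=AA^T+\kappa I_p$ with $\kappa>0$. As $n>p$, there is a centered design with $(X^TX)^{-1}=\Sigma$. Then $\hat\beta-\beta$ is distributed as $A\zeta$ plus independent centered noise. Jensen's inequality and (A.10) give $\omega\ge3/2$.

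For this design, $\delta(D)=\beta_D^T(\Sigma_{DD})^{-1}\beta_D$. Let $D$ meet $\gamma^*$.

- If $|D|\le k$, then for small $\kappa$ we have $\delta(D)\ge1/\max_j\Sigma_{jj}\ge k/5\ge\psi(|D|)$.
- If $|D|>k$, then $\beta_D$ is not in the column space of the corresponding rows of $A$. Hence $\delta(D)\to\infty$ as $\kappa\to0$.

There are finitely many sets $D$, so a sufficiently small $\kappa$ gives $\delta(D)\ge\psi(|D|)$ for all of them. ∎
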